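# A Short Primal Proof of the Screening Rule for Multiple Gaussian Graphical Models with Clustered Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu and Liu characterized, by inequalities on the sample covariances, when the joint estimator of clustered multiple Gaussian graphical models is block diagonal. Their proof passes through extreme rays of polyhedral cones, linear programming duality and the Karush–Kuhn–Tucker conditions. This note proves the same theorem without any of these tools. Inserting entries outside the diagonal blocks changes the objective by two terms. One is nonnegative and of second order. The other is of first order, and it is nonnegative in every direction exactly when the screening inequalities hold. Necessity and sufficiency both follow from this identity.

**Keywords:** joint graphical lasso, screening rule, block diagonal solution, layer-cake formula

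## 1 Introduction

A Gaussian graphical model describes conditional independence by the zeros of a precision matrix. When $K$ related populations are observed on the same $p$ variables, their precision matrices can be estimated together. Given sample covariance matrices $S^1,\dots,S^K$, the estimator for clustered multiple Gaussian graphical models (cMGGMs) minimizes

$$
F(\Theta)=\sum_{k=1}^K\big(h(\Theta^k)+\langle S^k,\Theta^k\rangle\big)+\sum_{i\ne j}\phi(\Theta_{[ij]}) \tag{1}
$$

over $K$-tuples $\Theta=(\Theta^1,\dots,\Theta^K)$ of symmetric $p\times p$ matrices. Here $h(B)=-\log\det B$ for $B\succ0$ and $h(B)=+\infty$ otherwise, $\Theta_{[ij]}=(\Theta^1_{ij},\dots,\Theta^K_{ij})$, and

$$
\phi(y)=\mu_1\sum_{k}|y_k|+\mu_2\sum_{k<l}|y_k-y_l|,\qquad \mu_1,\mu_2\ge0.
$$

The penalty goes back to Danaher et al. [1].

A screening rule decides from the data whether the minimizer is block diagonal, in which case the blocks can be computed separately. For one graph, exact rules were found by Witten et al. [2] and by Mazumder and Hastie [3]. Danaher et al. [1] treated $K=2$, and Yang et al. [4] treated any number of graphs when only consecutive graphs are fused. Adapting the method of [4], Wang, Liu and Liu [5, Theorem 6] gave the exact rule for (1). That theorem is the main result proved in [5] and is the subject of this note.

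Zhu et al. [6] had earlier obtained a necessary and sufficient partition rule for clustered precision matrices. As I recall it, their rule consists of cut inequalities that include those of [5], but I have not been able to check its statement or proof against the published text. No novelty is claimed here for the criterion itself.

The proof in [5] rests on the existence of multipliers for the Karush–Kuhn–Tucker (KKT) system. It classifies the extreme rays of a family of cones covering $\mathbb R^K$, uses the fact that these rays generate the cones, and obtains the multipliers by strong duality. One can replace these steps by a theorem of Takahashi and Nomura [7, Theorem 1], which obtains the multipliers from a maximum flow. One can also use the description of a Lovász extension as the support function of a base polyhedron [8, 9]. Each route needs both an existence theorem for multipliers and the nonsmooth optimality conditions. For sufficiency, one must then assemble the solutions of the separate blocks into a KKT point and appeal to uniqueness.

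The proof below only compares values of $F$. It is simpler in two respects.

1. No multiplier is constructed or shown to exist. The only fact needed about $\phi$ follows from writing the length of an interval as the integral of its indicator.
2. One identity gives both implications, without subgradients, block subproblems or uniqueness. The only fact needed about $h$ follows from the behavior of the scalar function $x-\log(1+x)$.

Both ingredients are classical, and both are proved in full below. The first is the layer-cake formula for the Lovász extension of a cut function [8, 9]. The second is the eigenvalue computation behind a standard proof of Fischer's determinant inequality; see [10, Section 7.8] for that inequality. I recall the idea of comparing a minimizer with its block diagonal part from the sufficient conditions of Mohan et al. [11]. Vu [12] gives a related explanation of exact thresholding through invariance under sign changes. The contribution of this note is to combine these ideas into a direct proof of the exact rule.

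Section 2 proves the two elementary lemmas, Section 3 derives the screening rule, and Section 4 concludes.

**Notation.** The space of real symmetric $p\times p$ matrices is $\mathbb S^p$, with $\langle A,B\rangle=\operatorname{tr}(AB)$. The same brackets denote the usual inner product of vectors. Put $\mathcal Y=(\mathbb S^p)^K$, and let $\mathcal Y_{++}$ consist of the tuples of positive definite matrices. The vector $e_{\mathcal A}\in\mathbb R^K$ is the indicator of $\mathcal A\subseteq\{1,\dots,K\}$. The symbol $\mathbf 1[\cdot]$ equals $1$ if the enclosed statement holds and $0$ otherwise.

## 2 Preliminaries

This section records one property of each of the two nonlinear terms in (1).

### 2.1 A property of the regularizer

The first lemma says that nonnegativity of $\phi$ plus a linear function can be tested on the vectors $\pm e_{\mathcal A}$.

**Lemma 2.1.** *Let $s\in\mathbb R^K$ and $g(y)=\langle s,y\rangle+\phi(y)$. Then $g\ge0$ on $\mathbb R^K$ if and only if*

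$$
\Big|\sum_{k\in\mathcal A}s_k\Big|\le|\mathcal A|\mu_1+|\mathcal A|(K-|\mathcal A|)\mu_2\quad\text{for all nonempty }\mathcal A\subseteq\{1,\dots,K\}. \tag{2}
$$

*Proof.* The right side of (2) is $\phi(\pm e_{\mathcal A})$. Thus (2) says that $g(\pm e_{\mathcal A})\ge0$ for every $\mathcal A$, the empty set being trivial. In particular, (2) is necessary.

Conversely, fix $y\in\mathbb R^K$ and put $u_k(\tau)=\mathbf 1[\tau<y_k]-\mathbf 1[\tau<0]$ for $\tau\in\mathbb R$. Measuring lengths of intervals gives

$$
\int_{\mathbb R}u_k\,d\tau=y_k,\qquad \int_{\mathbb R}|u_k|\,d\tau=|y_k|,\qquad \int_{\mathbb R}|u_k-u_l|\,d\tau=|y_k-y_l|.
$$

Hence $g(y)=\int_{\mathbb R}g(u(\tau))\,d\tau$. The vector $u(\tau)$ lies in $\{0,1\}^K$ for $\tau\ge0$ and in $\{0,-1\}^K$ for $\tau<0$, so (2) makes the integrand nonnegative. ∎

### 2.2 A property of the log-determinant function

The second lemma describes $h$ along a direction orthogonal to $B^{-1}$.

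**Lemma 2.2.** *Let $B,Z\in\mathbb S^p$ satisfy $B\succ0$ and $\langle B^{-1},Z\rangle=0$. Then $h(B+\varepsilon Z)-h(B)$ is positive whenever $\varepsilon Z\ne0$, and it is $O(\varepsilon^2)$ as $\varepsilon\to0$.*

*Proof.* We may assume $B+\varepsilon Z\succ0$, since this holds for small $\varepsilon$ and the difference is $+\infty$ otherwise. The eigenvalues $\lambda_1,\dots,\lambda_p$ of the symmetric matrix $B^{-1/2}ZB^{-1/2}$ have sum $\langle B^{-1},Z\rangle=0$, and they all vanish only if $Z=0$. Therefore

$$
h(B+\varepsilon Z)-h(B)=-\sum_{r=1}^p\log(1+\varepsilon\lambda_r)=\sum_{r=1}^p\big(\varepsilon\lambda_r-\log(1+\varepsilon\lambda_r)\big).
$$

The function $x-\log(1+x)$ is positive for nonzero $x>-1$ and is $O(x^2)$ at $0$. ∎

## 3 The screening rule for the cMGGMs

Fix a partition $C_1,\dots,C_T$ of $\{1,\dots,p\}$, and let $\mathcal E$ be the set of ordered pairs $(i,j)$ whose members lie in different parts. A tuple $\Theta\in\mathcal Y$ is *block diagonal* with blocks $C_1,\dots,C_T$ if $\Theta_{[ij]}=0$ for all $(i,j)\in\mathcal E$.

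The following is [5, Theorem 6]. As in the proof given there, a minimizer is taken as given. Its existence is settled separately in Proposition 2.

**Theorem 1.** *Let $\hat\Theta$ minimize (1). Then $\hat\Theta$ is block diagonal with blocks $C_1,\dots,C_T$ if and only if*

$$
\Big|\sum_{k\in\mathcal A}S^k_{ij}\Big|\le|\mathcal A|\mu_1+|\mathcal A|(K-|\mathcal A|)\mu_2 \tag{3}
$$

*for all $(i,j)\in\mathcal E$ and all nonempty $\mathcal A\subseteq\{1,\dots,K\}$.*

*Proof.* Put $g_{ij}(y)=\langle S_{[ij]},y\rangle+\phi(y)$. By Lemma 2.1, condition (3) means that $g_{ij}\ge0$ on $\mathbb R^K$ for all $(i,j)\in\mathcal E$.

Let $B\in\mathcal Y_{++}$ be block diagonal, and let $Z\in\mathcal Y$ vanish at all positions outside $\mathcal E$. At each position at most one of $B_{[ij]}$ and $Z_{[ij]}$ is nonzero. So for $\varepsilon>0$,

$$
F(B+\varepsilon Z)-F(B)=\sum_{k=1}^K\big[h(B^k+\varepsilon Z^k)-h(B^k)\big]+\varepsilon\sum_{(i,j)\in\mathcal E}g_{ij}(Z_{[ij]}). \tag{4}
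$$

Since $(B^k)^{-1}$ is block diagonal, $\langle(B^k)^{-1},Z^k\rangle=0$. Thus Lemma 2.2 applies to every term of the first sum.

*Sufficiency.* Assume (3), and write $\hat\Theta=B+Z$, where $B$ is the block diagonal part of $\hat\Theta$. Principal submatrices of positive definite matrices are positive definite, so $B\in\mathcal Y_{++}$. Take $\varepsilon=1$ in (4). The second sum is nonnegative. If $Z\ne0$, the first sum is positive, which gives the contradiction $F(\hat\Theta)>F(B)$. Hence $Z=0$.

*Necessity.* Assume that $\hat\Theta$ is block diagonal, and fix $(i,j)\in\mathcal E$ and $y\in\mathbb R^K$. Take $B=\hat\Theta$ and $Z_{[ij]}=Z_{[ji]}=y$, with all other entries of $Z$ zero. By minimality and (4),

$$
0\le O(\varepsilon^2)+2\varepsilon\,g_{ij}(y).
$$

Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $g_{ij}(y)\ge0$. ∎

This completes the proof of the screening rule. For completeness, the next proposition determines when a minimizer exists. The sufficient condition is known for related models [4, Theorem 2.1], and the proof is a primal form of the shrinkage argument of Duchi et al. [13, Lemma 1].

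**Proposition 2.** *Let $\mu_1>0$ and $S^1,\dots,S^K\succeq0$. Then (1) has a minimizer if and only if $S^k_{ii}>0$ for all $i$ and $k$.*

*Proof.* If $S^k_{ii}=0$, start from $(I,\dots,I)$ and let $\Theta^k_{ii}\to\infty$. Then $F\to-\infty$.

Otherwise, choose $\alpha\in(0,1]$ with $\alpha|S^k_{ij}|\le\mu_1$ for all $k$ and $i\ne j$, and put $c=\alpha\min_{i,k}S^k_{ii}>0$. For $\Theta\in\mathcal Y_{++}$ we have $\langle S^k,\Theta^k\rangle\ge0$, so

$$
\langle S^k,\Theta^k\rangle\ge\alpha\langle S^k,\Theta^k\rangle\ge c\operatorname{tr}\Theta^k-\mu_1\sum_{i\ne j}|\Theta^k_{ij}|.
$$

Hence $F(\Theta)\ge\sum_\theta(c\theta-\log\theta)$, where $\theta$ runs over the $Kp$ eigenvalues of $\Theta^1,\dots,\Theta^K$. The function $c\theta-\log\theta$ is bounded below and tends to $+\infty$ at both ends of $(0,\infty)$. The sublevel set $\{F\le F(I,\dots,I)\}$ therefore lies in a compact subset of $\mathcal Y_{++}$. Since $F$ is continuous there, it attains its minimum. ∎

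Thus, for $\mu_1>0$ and positive sample variances, the problem has a block diagonal solution with the prescribed blocks if and only if (3) holds. This is the form in which [5] states the rule. The variances are positive almost surely for nondegenerate Gaussian samples of size at least two. If one of them vanishes, there is no solution to screen.

**Remark 1.** For fixed $|\mathcal A|=m$, the sum in (3) is extremal when $\mathcal A$ selects the $m$ largest or the $m$ smallest entries of $S_{[ij]}$. Each pair $(i,j)$ can therefore be tested with one sort and $2K$ inequalities. The sorted form appears in [7, Theorem 1].

**Remark 2.** The same proof covers weighted models. Multiply the $k$-th loss term in (1) by $w_k>0$, and let

$$
\phi(y)=\sum_ka_k|y_k|+\sum_{k<l}b_{kl}|y_k-y_l|,\qquad a_k,b_{kl}\ge0.
$$

The integral formula in Lemma 2.1 is unchanged, and the terms of the first sum in (4) acquire the positive factors $w_k$. The criterion becomes $|\sum_{k\in\mathcal A}w_kS^k_{ij}|\le\phi(e_{\mathcal A})$. If only consecutive graphs are fused, then $\phi(e_{\mathcal A})$ is additive over the maximal intervals of $\mathcal A$, so by the triangle inequality only intervals need testing. This recovers [4, Theorem 3.2].

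## 4 Conclusion

The screening rule for the cMGGMs follows from identity (4). If the inequalities (3) hold, deleting the entries outside the blocks strictly lowers the objective unless they are already zero. If one inequality fails, a small step at the offending position along $e_{\mathcal A}$ or $-e_{\mathcal A}$ improves any positive definite block diagonal candidate. The argument uses only the spectral theorem and one-variable calculus.
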